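# The Search Space of Convex Groups of Prescribed Size in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convex group clustering partitions a point set into groups with pairwise disjoint convex hulls. Local search explores these partitions by moving one point at a time. We study this search when every group has a capacity. For points in the plane with no three collinear, we prove that all feasible partitions are connected by single-point moves as soon as the total capacity exceeds the number of points. Groups may become empty. Lower bounds on their sizes can be added, provided they may be missed by one point in total along the way. Neither the free place nor this tolerance can be removed, and the statement fails in three dimensions. We do not obtain a polynomial bound on the number of moves.

The method also determines the topology of the continuous problem. The space of all partitions of a convex polygon into $p$ labelled convex pieces of prescribed positive areas is homotopy equivalent to the configuration space of $p$ points in the plane.

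KEYWORDS: clustering, local search, reconfiguration, convex partitions, configuration spaces.

## 1 Introduction

Estivill-Castro [9] proposed to cluster geo-referenced data by minimising the *total within group distance* (TWGD) over partitions whose groups have disjoint convex hulls. His algorithm walks on a graph whose nodes are these partitions and whose edges change the group of one point. He also suggested running simulated annealing on this graph. Such a method can find an optimum only if the graph contains a path to one. The existence of a path is especially doubtful when the groups are service zones or districts, whose sizes are bounded.

**Definition 1.1** *Let $X\subset\mathbb R^2$ have $n$ points. A partition $X_1|\dots|X_p$ of $X$ into labelled, possibly empty, groups is* CH-DISJOINT *if the convex hulls of the groups are pairwise disjoint. A* move *transfers one point to another group. Given integer capacities $u_1,\dots,u_p\ge0$, the* search graph $\Gamma(X,u)$ *has as nodes the* CH-DISJOINT *partitions with $|X_i|\le u_i$ for all $i$. Two nodes are adjacent if they differ by a move.*

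If $\sum u_i=n$, no move is possible. If $\sum u_i=n+1$, only one group can receive a point at any moment, and the other groups obstruct it. We prove two results.

1. If no three points of $X$ are collinear and $\sum u_i>n$, then $\Gamma(X,u)$ is connected (Theorem 4.1).
2. The partitions of a convex polygon into $p$ labelled convex pieces of given positive areas form a space homotopy equivalent to the configuration space of $p$ points in the plane (Theorem 3.1). In particular, any such partition can be deformed into any other while every piece stays convex and keeps its area.

Both rest on one lemma: if disjoint convex polygons leave part of a convex polygon uncovered, then a small perturbation increases the mass of all of them at once.

Section 2 reviews earlier work and gives two examples that delimit the first result. Section 3 treats the continuous problem and Section 4 the search graph. Section 5 contains final remarks.

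**Notation:** We write $[p]=\{1,\dots,p\}$ and $u(I)=\sum_{i\in I}u_i$. The closure of $C$ is $\overline C$. Polygons have non-empty interior.

## 2 The size restriction

Without size bounds, connectivity of the planar graph of crossing-free partitions was proved recently in [16], with no assumption of general position. With size bounds, we know of results in two special cases.

The first concerns groups of at most two points. Aichholzer, Brötzner, Perz and Schnider [1] proved that plane matchings with one unmatched point are connected by flips. This is the unlabelled form of the case $u_i=2$, $n=2p-1$ of our theorem. Earlier, Houle, Hurtado, Noy and Rivera-Campo [12] connected plane perfect matchings by exchanges along cycles.

The second concerns partitions induced by power diagrams, that is, by weighted representatives. Borgwardt, Happach and Zirkelbach [6] connect such clusterings by exchanges that respect size bounds. A general CH-DISJOINT partition has no representatives that could be moved. For connected districts in a planar graph, size bounds can disconnect the search space [2].

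The continuous problem shows the same division. Any $p$ distinct sites have a power diagram with prescribed masses [3], and the equipartition theorems of [5, 13] work within this family. León and Ziegler [15] began the study of the space of all convex partitions. We know of no earlier proof that the space of all convex partitions with given areas is connected.

In the following examples, a final small perturbation puts the points in general position.

**Example 2.1 (Lower bounds).** Let $q_1q_2q_3$ be an equilateral triangle, with indices modulo 3, and let $\eta>0$ be small. For $j=1,2,3$, let $X_j$ consist of $q_j+\eta(q_{j+1}-q_j)$ and $q_j+2(q_{j+1}-q_j)$. Let $X_4$ consist of two points near the centre. Under the lower bounds $(2,2,2,1)$, only $X_4$ may lose a point. But a point of $X_4$ and the segment $X_j$ span a triangle whose interior contains the first point of the next segment. So no move is possible, whatever the capacities.

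**Example 2.2 (Three dimensions).** Let $X_1$ be the vertex set of a tetrahedron $\Delta$. In the plane of each facet, choose a segment through the centre of the facet with both ends outside it. A generic choice makes the four segments disjoint. Each end $x$ lies strictly beyond another facet, so the centre of that facet is interior to $\operatorname{conv}(\Delta\cup\{x\})$. Push the segments slightly outwards and let their pairs of ends be $X_2,\dots,X_5$. Under the capacities $(5,2,2,2,2)$, only $X_1$ may receive a point. Any point it receives makes its hull meet another segment, so this node is isolated.

## 3 Convex cells can always grow into a gap

Let $K$ be a closed convex polygon and $\mu$ a measure on $K$ with continuous density $\rho>0$. Let $p\ge2$, and let $m_1,\dots,m_p>0$ sum to $\mu(K)$.

Let $Z$ be the space of tuples $(K_1,\dots,K_p)$ of compact convex sets with disjoint interiors, union $K$ and $\mu(K_i)=m_i$. It carries the Hausdorff topology. Let $F$ be the space of $p$-tuples of distinct points of $\operatorname{int}K$. This space is homeomorphic to the configuration space of the plane, and it is path-connected.

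**Theorem 3.1** *The space $Z$ is connected. If $\mu$ is area, then the map $Z\to F$ that sends each piece to its centroid is a homotopy equivalence.*

For area, it follows from [10] that the fundamental group of $Z$ is the pure braid group and that its higher homotopy groups vanish.

We work in a larger space in which gaps are allowed. For each pair $i\ne k$, choose an affine function $h_{ik}=-h_{ki}$ with unit gradient. We use the same name for its zero line. These systems $h$ form the manifold $(S^1\times\mathbb R)^{\binom p2}$, with an angle and an offset as coordinates for each line. Put

$$C_i(h)=\{x\in\operatorname{int}K:\ h_{ik}(x)>0\text{ for all }k\ne i\},\qquad g_i(h)=\mu(C_i(h)).$$

The *cells* $C_i(h)$ are open, convex and pairwise disjoint. The functions $g_i$ are locally Lipschitz. Let $M$ be the open set on which all cells are non-empty. On $M$ the closed cells vary continuously, and every line meets $\operatorname{int}K$.

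**Lemma 3.2** *Let $\gamma:M\to F$ take the centroids of the cells, and let $\beta:F\to M$ take the perpendicular bisectors of the points. These maps are inverse homotopy equivalences.*

**Proof:** Moving each point straight to the centroid of its Voronoi cell shows that $\gamma\beta\simeq\mathrm{id}$. For $\beta\gamma$, interpolate linearly between $h_{ik}$ and $\beta(\gamma(h))_{ik}$, and normalise the gradient. The interpolated function is positive at the $i$th centroid and negative at the $k$th. So it is not constant, and all cells remain non-empty. □

For a locally Lipschitz function $f$ and a direction $v$, put

$$Df(h;v)=\liminf_{h'\to h,\ s\downarrow0}\frac{f(h'+sv)-f(h')}{s}.$$

This is Clarke's lower derivative. It is concave and positively homogeneous in $v$, and lower semicontinuous in $(h,v)$ [7, Proposition 2.1.1]. Along a smooth curve $h(s)$, the derivative of $f(h(s))$ is at least $Df(h(s);h'(s))$ for almost every $s$.

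Write $v_{ik}(x)$ for the derivative of $h_{ik}(x)$ in direction $v$. On the line $h_{ik}$, this is the normal speed away from $C_i$. It can be any affine function along the line, independently for each pair, and $v_{ki}=-v_{ik}$.

**Lemma 3.3** *For $h\in M$,*

$$Dg_i(h;v)\ \ge\ \sum_\sigma\int_\sigma\rho(x)\min_{k:\ h_{ik}=0\text{ on }\sigma}v_{ik}(x)\,dx,\tag{1}$$

*where $\sigma$ ranges over the sides of $\overline{C_i(h)}$ not contained in $\partial K$, and $dx$ is arc length.*

**Proof:** Let $h'\to h$ and $s\downarrow0$. The cells $C_i(h')$ and $C_i(h'+sv)$ differ only within distance $o(1)$ of $\partial C_i(h)$, and only inside strips of width $O(s)$ around the lines of $h'$. Fix $\eta>0$. The part of the difference within distance $\eta$ of the corners of $C_i(h)$ has mass $O(\eta s)$.

A function $h_{ik}$ that does not vanish on a whole side $\sigma$ is positive on its relative interior. Hence, near $\sigma$ and away from the corners, only the lines containing $\sigma$ matter. There are none if $\sigma\subset\partial K$.

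Otherwise, measure height along the outer normal of $\sigma$. The boundary of the cell is the lower envelope of the relevant lines. Passing from $h'$ to $h'+sv$ raises line $k$ by $s(v_{ik}+o(1))$. So the envelope moves by $O(s)$ and rises by at least $s(\min_kv_{ik}+o(1))$. Integrate, divide by $s$, and let $\eta\to0$. □

The next lemma is the main step. It allows fixed obstacles, which are needed only in Section 4.

**Lemma 3.4** *Let $h\in M$, write $C_i=C_i(h)$, and let $I,J\subset[p]$ be disjoint. Let $O_j\subset\overline{C_j}\cap\operatorname{int}K$, for $j\in J$, be pairwise disjoint closed convex polygons. Put $\Omega=\operatorname{int}K\setminus\bigcup_{j\in J}O_j$. Assume that*

(a) $\sum_{i\in I}g_i(h)<\mu(\Omega)$;

(b) *for $i\in I$ and $j\in J$, the line $h_{ij}$ meets $\overline{C_i}$ either not at all or only within the relative interior of a side of $O_j$.*

*Then there is a direction $v$ with $Dg_i(h;v)>0$ for all $i\in I$ that leaves every line with an index in $J$ fixed.*

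**Proof:** In this proof, "cell" means a cell with index in $I$. Sides and corners are those of such cells.

Call a side *fixed* if it lies in $\partial K$ or in the boundary of an obstacle. Call it *movable* otherwise. By (b), a side of $C_i$ lying on $h_{ij}$ with $j\in J$ is fixed.

The relative interior of a movable side lies in $\Omega$. Indeed, if it met $\partial K$, the whole side would lie in $\partial K$. If it met $O_j$, then $h_{ij}$ would vanish at an interior point of the side, and hence on all of it.

The corners cut the movable sides into *edges*. Each edge separates a cell either from another cell or from the *gap* $\Omega\setminus\bigcup_{i\in I}\overline{C_i}$. For a segment $e$, put $\lambda(e)=\int_e\rho>0$.

*Step 1: a flow into the gap.* A *flow* assigns a number $f(a,b)=-f(b,a)$ to each directed edge. The *gain* of a cell is the sum of $f$ over its edges, directed counterclockwise.

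The gap is non-empty by (a), and $\Omega$ is connected. So from each cell we can walk to the gap, avoiding corners and crossing edges transversally. Send one unit along each of these walks. This gives a flow $f_0$ in which every cell has gain 1.

*Step 2: straight sides.* We would like to move each edge outwards at speed $f/\lambda$. For this, the edges of one side must have equal speeds.

Call a corner a *joint* if it lies in the relative interior of a movable side. That side is unique: two such sides would belong to cells filling two complementary half-discs, leaving no room for a cell with a corner there.

Let $\psi$ be a function on the corners that vanishes except at joints. Put

$$f(a,b)=f_0(a,b)+\psi(b)-\psi(a).$$

Joints lie in $\Omega$, so $\psi$ vanishes at the ends of fixed sides. The added terms therefore telescope around each cell, and every gain is still 1.

For a joint $q$, let $a,q,b$ be consecutive corners along the side containing $q$ in its relative interior. We require

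$$\frac{f(a,q)}{\lambda(aq)}=\frac{f(q,b)}{\lambda(qb)}.\tag{2}$$

This is a linear system with one unknown and one equation for each joint. Its homogeneous form says that $\psi(q)$ is an average of $\psi(a)$ and $\psi(b)$ with positive weights.

Suppose a homogeneous solution has a positive maximum. Among the corners attaining it, choose an extreme point $q$ of their convex hull. Then $q$ is a joint, so its neighbours $a$ and $b$ also attain the maximum. But $q$ lies strictly between them, a contradiction. The same argument applies to $-\psi$. Hence the system is non-singular, and (2) has a solution.

Each movable side $\sigma$ now has a single outward speed $t_\sigma$. Put $t_\sigma=0$ on fixed sides. Every cell satisfies

$$\sum_\sigma t_\sigma\lambda(\sigma)=1.\tag{3}$$

If sides of two cells overlap in a segment, then both are movable and their outward speeds are opposite.

*Step 3: moving the lines.* Consider a line $h_{ik}$ with $i,k\notin J$. Let $\sigma$ be the side of $C_i$ on this line, if $i\in I$ and there is one. Define $\sigma'$ likewise for $k$.

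- If neither exists, keep the line fixed.
- If exactly one exists, translate the line with the speed of that side.
- If both exist and overlap in a segment, translate the line with $v_{ik}=t_\sigma=-t_{\sigma'}$.
- If both exist and their relative interiors are disjoint, choose an affine function $z$ on the line that is positive inside $\sigma$ and negative inside $\sigma'$. Put $v_{ik}=Rz$ with $R>0$. This rotation moves both sides outwards.

Inside each side $\sigma$, the minimum in (1) is at least the minimum of $t_\sigma$ and finitely many functions $R|z|$. This lower bound increases pointwise to $t_\sigma$ as $R\to\infty$. By monotone convergence and (3), the right side of (1) is positive for all $i\in I$ once $R$ is large. □

Put $\varphi=\min_i g_i/m_i$, so that $0<\varphi\le1$ on $M$. For $0<c\le1$, the set $M_c=\{\varphi\ge c\}$ is compact, because it is closed and all its lines meet $K$.

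**Proposition 3.5** *For $0<c<1$, the set $M_c$ is a strong deformation retract of $M$. In particular, it is path-connected.*

**Proof:** Let $\varphi(h)<1$, and let $I$ be the set of indices attaining the minimum. Then $\sum_{i\in I}g_i(h)<\mu(K)$. Lemma 3.4 with $J=\emptyset$ gives, after scaling, a direction $v$ with $D\varphi(h;v)>1$. By lower semicontinuity, the same $v$ works near $h$. By concavity, a partition of unity then gives a smooth vector field $\xi$ on $\{0<\varphi<1\}$ with $D\varphi(h;\xi(h))>1$.

Along its trajectories, $\varphi$ increases at rate at least 1. The sets $\{a\le\varphi\le b\}$ with $0<a<b<1$ are compact. So a trajectory starting below level $c$ crosses that level exactly once. The crossing time is continuous in $h$ and at most $c-\varphi(h)$. Flow until this time, and keep $M_c$ fixed. Path-connectedness follows from Lemma 3.2. □

**Proof of Theorem 3.1:** Let $\pi$ send $h\in M_1$ to its closed cells. It maps $M_1$ continuously onto $Z$, since any choice of separating lines for a member of $Z$ gives a preimage. The set $M_1=\bigcap_{c<1}M_c$ is a nested intersection of compact connected sets. Hence $M_1$ and $Z$ are connected.

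Now let $\mu$ be area. Then $\varphi$ is semialgebraic. A continuous semialgebraic function on a compact semialgebraic set is affine on the simplices of some triangulation [8, Theorem 4.5]. Apply this to $\varphi$ on $M_{1/2}$, and choose $c\in(1/2,1)$ above all vertex values other than 1.

Every point of $M_c$ has positive barycentric weight on vertices of value 1. Scaling the other weights down to zero and renormalising deforms $M_c$ onto $M_1$. With Proposition 3.5, we obtain a retraction $r:M\to M_1$ homotopic to the identity of $M$.

Let $\gamma_Z:Z\to F$ be the centroid map, and put $\alpha=\pi r\beta$. Then

$$\gamma_Z\alpha=\gamma r\beta\simeq\gamma\beta\simeq\mathrm{id}.$$

For the other composition, take $P\in Z$ and $0<\eta\le1$. Shrink each piece by the factor $1-\eta$ about its centroid. Separate each pair of shrunken pieces by the perpendicular bisector of a shortest segment between them. This line is unique and varies continuously. We obtain a continuous map $S(P,\eta)\in M$ with $S(P,1)=\beta\gamma_Z(P)$.

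Put $H(P,\eta)=\pi rS(P,\eta)$ for $\eta>0$, and $H(P,0)=P$. To check continuity, let $(P_t,\eta_t)\to(P,0)$ with $\eta_t>0$. The systems $S(P_t,\eta_t)$ lie in a compact set. Each accumulation point $h$ separates the pieces of $P$, so $h\in M_1$ and $\pi r(h)=\pi(h)=P$. Thus $H$ is a homotopy from the identity to $\alpha\gamma_Z$. □

The averaging equations in Step 2 are those of the walk on T-graphs studied by Kenyon and Sheffield [14]. Felsner [11] used the translation of walls to obtain prescribed masses in rectangular floorplans. The deformation in Proposition 3.5 follows the min-type Morse theory of Baryshnikov, Bubenik and Kahle [4] for hard discs. Discs can jam, whereas Lemma 3.4 rules this out for convex cells.

## 4 Searching among CH-DISJOINT partitions of bounded size

**Theorem 4.1** *Let $X$ be a set of $n$ points in the plane, no three collinear. Let $0\le\ell_i\le u_i$ be integers with $\sum u_i>n$. Any two* CH-DISJOINT *partitions with $\ell_i\le|X_i|\le u_i$ for all $i$ are joined by a path in $\Gamma(X,u)$ whose nodes all satisfy*

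$$\sum_i\max(0,\ \ell_i-|X_i|)\le1.$$

*In particular, $\Gamma(X,u)$ is connected.*

We spread each point over a small disc and share the free place among the cells. A continuous motion of the cells can then be followed by single moves.

Let $G$ be a bipartite graph between a set $W$ of points and a set $I$ of labels. An *assignment* sends each point to an adjacent label, with at most $u_i$ points sent to $i$. Say that $G$ has *surplus* if $u(N(T))>|T|$ for every non-empty $T\subset W$, where $N(T)$ is the set of neighbours of $T$.

The next lemma is a form of Hall's theorem, and we claim no novelty for it. Compare the dragon marriage condition of [17] and the reconfiguration results of [18].

**Lemma 4.2** *Suppose that $G$ has surplus and all $u_i\ge1$. For each $i\in I$, some assignment sends fewer than $u_i$ points to $i$. Any two assignments are joined by moves through assignments.*

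**Proof:** The first claim is Hall's theorem with $u_i$ reduced by one.

For the second, split label $i$ into $u_i$ slots, and regard the two assignments as injections $A,A'$ into the slots. We show how to reduce the number of points at which they differ. If $A'$ uses a slot that is free in $A$, move the corresponding point there. Otherwise $A'$ is obtained from $A$ by permuting the occupied slots. Take a non-trivial cycle of this permutation.

Draw an arc $x\to y$ whenever $x$ is adjacent to the slot $A(y)$. Some point reachable from the cycle is adjacent to a free slot, since otherwise the reachable set violates surplus. Take a shortest path $x_0,\dots,x_k$ from the cycle to such a point. Only $x_0$ lies on the cycle.

Move $x_k$ to the free slot. Then move $x_{k-1},\dots,x_0$ in turn, each to the slot just vacated. Now $A(x_0)$ is free, so the points of the cycle can move one by one to their slots under $A'$, with $x_0$ last. Finally, return $x_1,\dots,x_k$ in turn to their old slots. □

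**Proof of Theorem 4.1:** We first prove that $\Gamma(X,u)$ is connected when $\sum u_i=n+1$. Discard the labels of capacity zero. We may assume $p\ge2$.

Choose coordinates in which the points have distinct abscissae. Around each $x\in X$, place an open disc $B_x$. Make the discs so small that their projections to the horizontal axis are disjoint, and that moving each point within its disc changes the orientation of no triple. Let $K$ be a square containing all the discs.

Such displacements do not affect whether a partition is CH-DISJOINT. Indeed, in general position two hulls meet exactly when a point of one group lies in a triangle of the other, or when segments from the two groups cross.

Fix a node $P=X_1|\dots|X_p$. One group $X_b$ has $u_b-1$ points, and the others are full. Thicken each $\operatorname{conv}X_i$ by a small square, obtaining pairwise disjoint closed polygons $O_i\subset\operatorname{int}K$. Then $X_i\subset\operatorname{int}O_i$, and each vertex of $O_i$ lies in the disc of a point of $X_i$. If $X_b$ is empty, let $O_b$ instead be any small square in $\operatorname{int}K$ disjoint from the other polygons.

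*Step 1: from cells to partitions.* For $b\in I\subset[p]$, put $W_I=\bigcup_{i\in I}X_i$, so that $|W_I|=u(I)-1$. For $h\in M$, let $G_I(h)$ join $x\in W_I$ to $i\in I$ whenever $B_x$ meets $C_i(h)$. Call $h$ *$I$-good* if $G_I(h)$ has surplus and

$$O_j\subset\overline{C_j(h)}\quad\text{for all }j\notin I.\tag{4}$$

Let $h$ be $I$-good. Complete any assignment in $G_I(h)$ by the groups $X_j$ with $j\notin I$. Each point can be displaced within its disc into the cell of its group. So the result is CH-DISJOINT and is a node of $\Gamma(X,u)$. By Lemma 4.2, all these nodes lie in one component, which we call $\kappa_I(h)$.

If $h,h'$ are $I$-good and $G_I(h)\subset G_I(h')$, then $\kappa_I(h)=\kappa_I(h')$. The inclusion holds whenever $h'$ is close to $h$. Therefore $\kappa_I$ is locally constant on the $I$-good systems.

Any system of lines separating the polygons $O_i$ is $\{b\}$-good, and its component contains $P$. We will enlarge $I$ to $[p]$ while keeping this component.

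*Step 2: a measure that preserves surplus.* Let $h_0$ be $I$-good. For each $i\in I$, Lemma 4.2 gives an assignment $A_i$ in $G_I(h_0)$ that leaves the one free place at $i$.

For every $x\in W_I$ and $i\in I$, place mass $1/|I|$ with continuous density inside $B_x\cap C_{A_i(x)}(h_0)$. The resulting measure $\nu$ gives mass 1 to each disc of $W_I$, and mass $u_i-1/|I|$ to $C_i(h_0)$ for $i\in I$. Let $\mu$ be $\nu$ plus a uniform measure on $K$ of total mass $\varepsilon=1/(2p)$. Define the functions $g_i$ using $\mu$.

We claim that $G_I(h)$ has surplus whenever

$$g_i(h)\ge u_i-1/|I|\quad\text{for all }i\in I.\tag{5}$$

Let $T\subset W_I$ be non-empty, with neighbour set $N$. The cells of $I\setminus N$ miss the discs of $T$. Hence

$$u(I\setminus N)-\frac{|I\setminus N|}{|I|}\ \le\ u(I)-1-|T|+\varepsilon,$$

that is,

$$|T|\ \le\ u(N)-\frac{|N|}{|I|}+\varepsilon.$$

This forces $N\ne\emptyset$, and then $|T|<u(N)$, as claimed.

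*Step 3: reaching one more group.* Let $h_0$ be $I$-good with $I\ne[p]$, and take $\mu$ from Step 2. Consider the systems satisfying (4) and $g_i(h)\ge g_i(h_0)$ for all $i\in I$.

Condition (4) says that $h_{jk}\ge0$ on $O_j$ for all $j\notin I$ and $k\ne j$. So these systems form a compact subset of $M$. They are all $I$-good by Step 2. Those with $\kappa_I(h)=\kappa_I(h_0)$ form a relatively open and closed subset $Y$. Choose $h\in Y$ maximising $\sum_{i\in I}g_i(h)$.

We claim that some $\overline{C_i(h)}$ with $i\in I$ contains a vertex of some $O_j$ with $j\notin I$. Suppose not, and consider each such pair $(i,j)$.

- If $\overline{C_i(h)}$ touches $O_j$, it does so in the relative interior of a side of $O_j$. The line $h_{ij}$ must contain that side. By convexity, the line meets $\overline{C_i(h)}$ only within the relative interior of the side.
- If the two sets are disjoint, replace $h_{ij}$ by a line separating them strictly.

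The replacements preserve (4) and can only enlarge the cells of $I$, so the new system lies in $Y$. By maximality, those cells are unchanged.

Condition (b) of Lemma 3.4 now holds with $J=[p]\setminus I$. Condition (a) holds because the cells of $I$ miss a neighbourhood of each obstacle vertex. A short step in the direction given by that lemma preserves (4) and increases every $g_i$ with $i\in I$. It therefore stays in $Y$, contradicting maximality.

It follows that $C_i(h)$ meets $B_y$ for some $i\in I$, $j\notin I$ and $y\in X_j$. Put $I'=I\cup\{j\}$. In $G_{I'}(h)$, all points of $X_j$ are adjacent to $j$, and $y$ is also adjacent to $i$. We check surplus for a non-empty $T\subset W_{I'}$.

- If $T$ meets $W_I$, add the strict inequality for $T\cap W_I$ to the bound $|T\cap X_j|\le u_j$. The latter is needed only when $T$ meets $X_j$, and then $j\in N(T)$.
- If $T$ is a proper subset of $X_j$, then $|T|<u_j$.
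- If $T=X_j$, its neighbours have capacity at least $u_j+u_i>|T|$.

Thus $h$ is $I'$-good. Every assignment for $I$ extends to $I'$ by sending $X_j$ to $j$, so $\kappa_{I'}(h)=\kappa_I(h_0)$.

Repeating this step gives a $[p]$-good system whose component contains $P$.

*Step 4: reaching a fixed partition.* Apply Step 2 to that system, with $I=[p]$. Put

$$c=\frac n{n+\varepsilon},\qquad m_i=\frac{u_i-1/p}{c}.$$

Then $m_i>0$ and $\sum m_i=\mu(K)$, and the systems satisfying (5) are exactly those of $M_c$. This set is connected by Proposition 3.5. Hence $\kappa_{[p]}$ is constant on it.

The set $M_c$ contains a system whose cells are vertical slabs, labelled from left to right, of $\nu$-masses $u_i-1/p$. Number the points from left to right, and put $U_k=u_1+\dots+u_k$, with $U_0=0$. Measured by cumulative $\nu$-mass, disc $t$ occupies $(t-1,t)$ and slab $k$ occupies

$$\Big(U_{k-1}-\frac{k-1}p,\ \ U_k-\frac kp\Big).$$

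So slab $k$ meets disc $t$ whenever $U_{k-1}<t\le\min(U_k,n)$. The partition that fills the groups in order from left to right is therefore an assignment for this system. It lies in the component of $P$ and does not depend on $P$. Thus $\Gamma(X,u)$ is connected.

*Step 5: general bounds.* Let the two given partitions have size vectors $a$ and $a'$, and let $e_i$ denote a unit vector.

If $a=a'$, choose $i$ with $a_i<u_i$ and apply the case just proved with capacities $a+e_i$.

Otherwise, choose $i$ with $a_i<a'_i$ and $j$ with $a_j>a'_j$. Vertical cuts give a CH-DISJOINT partition with sizes $a+e_i-e_j$. This vector is within the bounds and is closer to $a'$. The case of capacities $a+e_i$ joins the first partition to this one, and we continue by induction.

At each stage $a\ge\ell$ and $a+e_i\le u$, and every partition visited has a size vector of the form $a+e_i-e_k$. So the capacities hold, and the lower bounds are missed by at most one point in total. □

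We return to the search method of [9]. Fix a temperature $\tau>0$, and choose a point and a label uniformly at random. If the resulting partition is a node of $\Gamma(X,u)$, accept it with probability $\min(1,e^{-\Delta/\tau})$, where $\Delta$ is the change in TWGD. Otherwise stay at the current node.

**Corollary 4.3** *Let $X$ be planar with no three points collinear, and let $\sum u_i>n$. From any feasible start, this chain almost surely visits a partition of minimum TWGD among the* CH-DISJOINT *partitions that respect the capacities. Its distribution converges to the one proportional to $e^{-\mathrm{TWGD}/\tau}$ on all such partitions.*

**Proof:** The chain is finite and reversible for that distribution. It is aperiodic because a point may draw its own label. It is irreducible by Theorem 4.1. □

## 5 Final Remarks

For planar points in general position, single-point moves suffice to reach every convex clustering that respects the capacities, provided one place is free. The objective function plays no part in this, so the result applies to any clustering criterion. Example 2.1 shows that the tolerance on lower bounds is needed, and Example 2.2 shows that planarity is needed.

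Our proof uses compactness and gives no polynomial bound on the diameter of $\Gamma(X,u)$. Likewise, Corollary 4.3 gives no rate of convergence. It would be valuable to know whether short paths always exist and can be found efficiently. For measures other than area, we have proved that $Z$ is connected but have not determined its homotopy type.
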